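# Reflection Exogeneity in Random Coefficient Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an exogeneity assumption allow monotonic selection and still be as informative as random assignment? We study this question for mean tastes in a choice model with $m+1$ alternatives, $d$ attributes, and unknown distributions of tastes and errors. We first show that conditional symmetry of the reduced form error, the multinomial analog of Manski's median restriction, is uninformative unless some alternative is chosen by a majority. We then propose *reflection exogeneity*, which compares each menu with its mirror image and allows monotonic selection on gains. We derive its sharp identified set for continuously distributed menus. Under positivity and continuity conditions, it identifies mean tastes up to scale if an open, mirror-symmetric support contains a menu whose attributes the mean taste values equally. Our main result is the exact minimax rate. Suppose $m$ is fixed, attributes are symmetrically distributed with an independent Gaussian component, tastes are dispersed, and moment and positivity bounds hold. For $(\log n)^{3+m/2}\le d\le n/C$, the minimax squared error is then of order $(d/n)\log^{m/2}(n/d)$. A one-pass estimator attains this rate under unknown selection, and no estimator improves on it under random assignment.

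## 1 Introduction

Masten and Poirier (2022) argue that an exogeneity assumption should be judged by the treatment selection it permits. They show that mean and quantile independence of potential outcomes exclude nontrivial monotonic selection. They also propose a weaker assumption that permits such selection, at a substantial cost in identifying power.

Their appendix A raises a second issue. In binary response, median independence of the reduced form error can be derived from a structural model with symmetric random coefficients and randomly assigned regressors (Manski 1975). They caution that keeping only the derived restriction may discard information that matters for identification and rates of convergence.

In this paper we address both issues in multinomial choice. The rank ordering conditions behind multinomial maximum score (Manski 1975, Fox 2007) generally fail under random coefficients. In section 2 we show that the reduced form symmetry condition does not repair this: it is informative only where one alternative has a majority. The structural model has another implication, however. Reversing the signs of both the attribute differences and the taste shock leaves their product unchanged. A menu and its mirror image therefore share the same distribution of reduced form errors. This argument does not need random assignment, and we call the condition that it does need *reflection exogeneity*.

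In section 3 we derive the sharp identified set and give conditions for point identification that allow bounded regressors. Section 4 contains our main result. Under assumptions A1–A4 stated there, and for $d$ between a power of $\log n$ and a small multiple of $n$, the minimax squared error is of exact order
$$
\frac dn\,\Big(\log\frac nd\Big)^{m/2}.
$$
The upper bound assumes no smoothness of the taste or error distribution, and the estimator does not use the form of selection. The lower bound holds for randomly assigned Gaussian attributes. Within this class, allowing for selection therefore costs at most a constant factor in worst-case risk. All proofs are in appendix A.

### Related Literature

Existing identification results for random coefficient choice models use large support (Ichimura and Thompson 1998, Gautier and Kitamura 2013, Fox and Gandhi 2016), a known error distribution (Fox, Kim, Ryan, and Bajari 2012), or derivatives at the menu where all attributes vanish (Chernozhukov, Fernández-Val, and Newey 2019, Allen and Rehbeck 2020). These papers do not need symmetric tastes, and several identify more than the mean. The zero menu has codimension $md$, however, whereas we use a set of codimension $m$. Lewbel, Yan, and Zhou (2021) combine error symmetry with special regressors. Komarova (2026) studies the limits of quantile restrictions in multinomial choice.

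Matching regressor values that share a distribution of unobservables is an idea of Manski (1987) and Altonji and Matzkin (2005). Once the match is found, the inequalities in section 3 are those developed for panel data by Shi, Shum, and Song (2018) and Pakes and Porter (2024), who also prove sharpness in that setting. What we add there is a match in a single cross section with random coefficients. Card (1999) uses joint symmetry in a linear model with selection on gains.

Under median independence and margin conditions, Mukherjee, Banerjee, and Ritov (2021) obtain the minimax squared error $(d/n)^{2/3}$. Faster rates are available under smoothness (Horowitz 1992, Chen and Gao 2025, Chen, Gao, and Wen 2025), or when a concave surrogate identifies the parameter (Liu, Liu, Sasaki, and Wan 2026). These models are not nested with ours. Our estimator combines Horowitz's smoothing with stochastic approximation, as in Diakonikolas, Kontonis, Tzamos, and Zarifis (2020). The same power of the logarithm arises in estimating Gaussian mixture densities (Kim and Guntuboyina 2022). We know of no earlier minimax rate for mean tastes in multinomial choice when both distributions are unknown and the regressors are endogenous.

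## 2 Exogeneity Assumptions for Random Coefficients

### 2.1 The Potential Outcomes Model

There are alternatives $0,1,\dots,m$. A *menu* is a matrix $x\in\mathbb R^{m\times d}$ with $d\ge2$. Its $j$th row holds the attributes of alternative $j$ minus those of alternative $0$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

For $v\in\mathbb R^m$, set $v_0=0$ and let $J(v)$ be the smallest maximizer of $v_j$ over $j\in\{0,\dots,m\}$. Let $g(v)=e_{J(v)}$, where $e_1,\dots,e_m$ is the standard basis and $e_0=0$. Adding two optimality conditions gives
$$
(v-w)'\big(g(v)-g(w)\big)\ge0\qquad\text{for all }v,w. \tag{1}
$$

The structural unobservables are intercepts $A\in\mathbb R^m$ and tastes $B\in\mathbb R^d$. The potential outcomes are
$$
Y(x)=g(A+xB).
$$
We observe a menu $X$ and the outcome $Y=Y(X)$. We want to learn the center $\beta$ of tastes, up to positive scale. Write $\varepsilon=B-\beta$ and define the reduced form error $V=A+X\varepsilon$, so that $Y=g(X\beta+V)$.

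### 2.2 Symmetry One Menu at a Time

Suppose $X$ is independent of $(A,B)$ and $(A,\varepsilon)$ is symmetric about zero. Then
$$
V\mid X\ \overset d=\ -V\mid X. \tag{2}
$$
In particular, every difference of errors has conditional median zero. For $m=1$ this is Manski's restriction.

**Proposition 1.** Suppose $X$ has a density. A vector $b\ne0$ is consistent with (2) and the distribution of $(Y,X)$ if and only if, for almost every $x$, any alternative chosen with probability above $1/2$ maximizes $(xb)_j$.

With two alternatives, one typically has a majority. With three or more there may be no majority at any menu, and then (2) excludes no $b\neq0$.

### 2.3 Reflection Exogeneity

**Definition 1.** Say $X$ is *reflection exogenous* with center $\beta$ if the distributions of $X$ and $-X$ have the same null sets and, for almost every $x$,
$$
(A,\varepsilon)\mid X=x\ \ \overset d=\ \ (A,-\varepsilon)\mid X=-x .
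$$

Since $(-x)(-\varepsilon)=x\varepsilon$, reflection exogeneity implies
$$
V\mid X=x\ \ \overset d=\ \ V\mid X=-x. \tag{3}
$$
Given the support condition, definition 1 holds if $X$ is randomly assigned and $B$ is symmetric about $\beta$ given $A$. This covers mixed logit and mixed probit with any symmetric mixing distribution. The distribution of $A$ is unrestricted.

### 2.4 Discussion

Following Masten and Poirier (2022), we examine the selection that this assumption allows. When $X$ is symmetric about zero, definition 1 is equivalent to $(A,\varepsilon,X)\overset d=(A,-\varepsilon,-X)$. Tastes are then symmetric given $A$, people with opposite taste shocks select opposite menus in distribution, and $\beta=\mathbb E(B)$ whenever this mean exists.

For example, let $m=1$. Let $A$, $\varepsilon$, and $N$ be independent standard normal vectors, and let $X'=\varepsilon+N$. People who value an attribute more tend to obtain more of it, which is monotonic selection on gains. For $x\neq0$, the latent potential outcome $A+xB$ is neither mean nor quantile independent of $X$. Median independence of $V$ also fails, since its conditional median is $|X|^2/2$. Yet $X$ is reflection exogenous.

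The assumption has two important limits. First, with symmetric $X$ it makes $X\mid A$ symmetric about zero, and so it excludes nontrivial monotonic selection on the intercepts. Second, mirror menus must occur. This is natural when any alternative can be better or worse on each attribute. It fails if one alternative is always the cheapest.

## 3 The Identifying Power of Reflection Exogeneity

For $U\subseteq\{0,\dots,m\}$, let $\Delta_U(x)$ be the probability of choosing from $U$ given $X=x$, minus the same probability given $X=-x$. Call a nonempty proper subset $U$ an *upper set* of $v$ if $\min_{j\in U}v_j\ge\max_{j\notin U}v_j$.

**Theorem 1 (Sharp identified set).** Suppose $X$ has a density and the distributions of $X$ and $-X$ have the same null sets. A vector $b\ne0$ is consistent with reflection exogeneity and the distribution of $(Y,X)$ if and only if, for almost every $x$,
$$
\Delta_U(x)\ge0\qquad\text{for every upper set $U$ of }xb. \tag{4}
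$$

Theorem 1 says that the alternatives favored by the mean taste must be more popular in a menu than in its mirror image, and that there is no other restriction.

**Corollary 1.** Suppose $X$ is reflection exogenous with center $\beta\ne0$. Suppose its density is positive on an open set $\mathcal X=-\mathcal X$ and zero elsewhere. Suppose that, for every $x$ in the closure of $\mathcal X$, equation (3) holds, $V\mid X=x$ has an everywhere positive density, and the choice probabilities are continuous at $x$.

1. If $x\beta=0$ for some $x\in\mathcal X$, the identified set is $\{\lambda\beta:\lambda>0\}$.
2. If $\mathcal X$ is bounded and its closure contains no such menu, the identified set contains a neighborhood of $\beta$.

To compare this with proposition 1, consider a mixed probit with $m\ge2$, i.i.d. normal utility shocks, normal tastes, and random assignment. Let $\mathcal X$ consist of two small balls around $\pm x^0$, where $x^0\neq0$ is small and $x^0\beta=0$. Both (2) and definition 1 hold, and all choice probabilities are close to $1/(m+1)$. Condition (2) excludes no nonzero vector, while reflection exogeneity identifies $\beta$ up to scale.

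## 4 The Optimal Rate of Convergence

### 4.1 Assumptions

We observe $n$ i.i.d. copies of $(Y,X)$. We hold $m$ and a constant $L\geq 2$ fixed and let $d$ vary with $n$. Positive constants $c,C$ depend only on $(m,L)$ and may change from line to line. We normalize scale by assuming
$$
\beta\in\Theta=\{t\in\mathbb R^d:\ t_1=1,\ |t|\le L\}.
$$
Let $\rho_t$ denote the distance from $t$ to the linear span of $B$.

**Assumption A1** (Selection). $X=S+N$, where $N$ has i.i.d. standard normal entries and is independent of $(A,B,S)$. Moreover, $(A,\varepsilon,S)\overset d=(A,-\varepsilon,-S)$.

**Assumption A2** (Moments). $\mathbb E|\varepsilon|^2\le L$, $\ \mathbb E|S\varepsilon|^2\le L$, and $\mathbb E|Su|^2\le L$ for all unit vectors $u$.

**Assumption A3** (Positivity). The conditional distribution of $A$ given $(B,S)$ is at least the measure $e^{-L(1+|a|^2)}\,da$.

**Assumption A4** (Dispersion). $\mathbb P(\rho_t\le1/L)\le d/n$ for every $t\in\Theta$.

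A1 implies reflection exogeneity. Neither component of $X$ is observed, so $N$ is not available as an instrument. The matrix $S$ may depend on $(A,B)$ in any way that respects the symmetry. A3 holds for logit and probit errors, but it also allows atoms and rough densities.

A4 says that tastes do not cluster along a single direction. Suppose that $\mathbb P(|B|>\bar b)\le e^{-cd}$ and that $B$ lies in any given ball of radius $1/3$ with probability at most $e^{-cd}$. The points of norm at most $\bar b$ within distance $1/4$ of the line $\mathbb Rt$ are covered by $O(1+\bar b)$ such balls. At all other points of norm at most $\bar b$,
$$
\rho_t=\frac{|t|\operatorname{dist}(B,\mathbb Rt)}{|B|}>\frac1{4\bar b}. \tag{5}
$$
Hence A4 holds if $L\ge4\bar b$ and $d\ge C\log n$.

For instance, $\varepsilon$ can be any bounded symmetric vector plus an independent vector of i.i.d. shocks $\pm d^{-1/2}$. Each row of $S$ can be a bounded linear transformation of $\varepsilon$, which allows monotonic selection on gains.

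### 4.2 An Estimator

Fix a smooth even function $\chi:\mathbb R^m\to[0,1]$ that equals one on $\{|\xi|\le1\}$ and zero on $\{|\xi|\ge2\}$. Let $K$ be the function with Fourier transform $\widehat K=\chi$, and let $K_R(z)=R^mK(Rz)$. Then $K$ is a real, even Schwartz function, $\int K=1$, and all its other moments vanish.

Let $\kappa=\kappa(m,L)>0$ be the constant in lemma 1 of the appendix. Starting from any $\widehat\beta_0\in\Theta$, define
$$
\widehat\beta_i=\operatorname{proj}_\Theta\Big(\widehat\beta_{i-1}+\frac{2}{\kappa(i+1)}\,X_i'Y_i\,K_R\big(X_i\widehat\beta_{i-1}\big)\Big),\qquad i=1,\dots,n. \tag{6}
$$
Each step adds a multiple of the chosen alternative's attributes. The weight concentrates on menus whose attributes the current estimate values about equally. The recursion takes $O(nmd)$ arithmetic operations and $n$ evaluations of $K$.

**Theorem 2.** Suppose A1–A3 hold. Then, for every $R>0$,
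$$
\mathbb E|\widehat\beta_n-\beta|^2\le C\Big(\frac{dR^m}{n}+\sup_{t\in\Theta}\mathbb E\,e^{-R^2\rho_t^2/4}\Big).
$$

If $d$ is fixed and $B$ has a density, the second term vanishes as $R\to\infty$, by Dini's theorem. The estimator is then consistent whenever $R\to\infty$ and $R^m/n\to0$.

### 4.3 The Minimax Rate

Let $\mathcal P$ be the set of distributions that satisfy A1–A4 with $\beta\in\Theta$. Let $\mathcal P^{\rm ra}\subset\mathcal P$ be the subset with $S=0$, in which $X$ is standard normal and randomly assigned.

**Theorem 3 (Minimax rate).** Fix $m\ge1$ and $L\ge L_0(m)$, where $L_0(m)$ is sufficiently large. Let $R=2L\sqrt{\log(n/d)}$ in (6). There are $c,C>0$ such that, whenever $(\log n)^{3+m/2}\le d\le n/C$,
$$
c\,\frac dn\log^{m/2}\frac nd
\ \le\ \inf_{\widetilde\beta}\sup_{\mathcal P^{\rm ra}}\mathbb E|\widetilde\beta-\beta|^2
\ \le\ \sup_{\mathcal P}\mathbb E|\widehat\beta_n-\beta|^2
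\ \le\ C\,\frac dn\log^{m/2}\frac nd .
$$
The infimum is over all estimators. The last inequality holds for all $2\le d\le n/3$.

### 4.4 Discussion

Identification rests on menus with $x\beta=0$. Conditioning on such a set usually costs a power of $n$, but here taste heterogeneity reduces the cost to a logarithm. A person responds only to $XB$. If $B$ is not parallel to $t$, then $Xt$ contains Gaussian variation that this person ignores. That variation smooths the moment used in (6), however rough the error distribution is.

The lower bound comes from heterogeneity in the scale of tastes. A small rotation of $\beta$ can be offset by tilting the more and less responsive consumers in opposite directions. This conceals the rotation except within distance of order $\log^{-1/2}(n/d)$ of the menus with $x\beta=0$. That neighborhood has probability of order $\log^{-m/2}(n/d)$.

The construction lets $A$ and $B$ be dependent. We do not claim that the logarithm is needed when they are also assumed independent.

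## 5 Conclusion

In multinomial choice with symmetric tastes, symmetry of the reduced form error can be uninformative even when the structural model identifies mean tastes. Comparing a menu with its mirror image recovers this information, and the comparison remains valid under symmetric selection on gains. Under A1–A4, and in the range of dimensions in theorem 3, it delivers the same minimax rate as random assignment. We leave open the optimal rate for designs without a Gaussian component, and inference on individual coefficients.

## References

Allen, R., and J. Rehbeck (2020): "Identification of Random Coefficient Latent Utility Models," working paper.

Altonji, J., and R. Matzkin (2005): "Cross Section and Panel Data Estimators for Nonseparable Models with Endogenous Regressors," *Econometrica*, 73.

Card, D. (1999): "The Causal Effect of Education on Earnings," *Handbook of Labor Economics*, 3A.

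Chen, X., and W. Gao (2025): "Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals," arXiv:2507.12673.

Chen, X., W. Gao, and L. Wen (2025): "ReLU-Based and DNN-Based Generalized Maximum Score Estimators," arXiv:2511.19121.

Chernozhukov, V., I. Fernández-Val, and W. Newey (2019): "Nonseparable Multinomial Choice Models in Cross-Section and Panel Data," *Journal of Econometrics*, 211.

Diakonikolas, I., V. Kontonis, C. Tzamos, and N. Zarifis (2020): "Learning Halfspaces with Massart Noise under Structured Distributions," *Conference on Learning Theory*.

Fox, J. (2007): "Semiparametric Estimation of Multinomial Discrete-Choice Models Using a Subset of Choices," *RAND Journal of Economics*, 38.

Fox, J., and A. Gandhi (2016): "Nonparametric Identification and Estimation of Random Coefficients in Multinomial Choice Models," *RAND Journal of Economics*, 47.

Fox, J., K. Kim, S. Ryan, and P. Bajari (2012): "The Random Coefficients Logit Model Is Identified," *Journal of Econometrics*, 166.

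Gautier, E., and Y. Kitamura (2013): "Nonparametric Estimation in Random Coefficients Binary Choice Models," *Econometrica*, 81.

Horowitz, J. (1992): "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, 60.

Ichimura, H., and T. Thompson (1998): "Maximum Likelihood Estimation of a Binary Choice Model with Random Coefficients of Unknown Distribution," *Journal of Econometrics*, 86.

Kim, A., and A. Guntuboyina (2022): "Minimax Bounds for Estimating Multivariate Gaussian Location Mixtures," *Electronic Journal of Statistics*, 16.

Komarova, T. (2026): "Quantile Restrictions, Revealed Rankings, and the Limits of Multinomial Choice," arXiv:2608.16708.

Lewbel, A., J. Yan, and Y. Zhou (2021): "Semiparametric Identification and Estimation of Multinomial Discrete Choice Models Using Error Symmetry," working paper.

Liu, N., Y. Liu, Y. Sasaki, and Y. Wan (2026): "Root-$n$ Asymptotically Normal Maximum Score Estimation," arXiv:2604.13399.

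Manski, C. (1975): "Maximum Score Estimation of the Stochastic Utility Model of Choice," *Journal of Econometrics*, 3.

Manski, C. (1987): "Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data," *Econometrica*, 55.

Masten, M., and A. Poirier (2022): "Choosing Exogeneity Assumptions in Potential Outcome Models," arXiv:2205.02288.

Mukherjee, D., M. Banerjee, and Y. Ritov (2021): "Optimal Linear Discriminators for the Discrete Choice Model in Growing Dimensions," *Annals of Statistics*, 49.

Pakes, A., and J. Porter (2024): "Moment Inequalities for Multinomial Choice with Fixed Effects," *Quantitative Economics*, 15.

Shi, X., M. Shum, and W. Song (2018): "Estimating Semi-Parametric Panel Multinomial Choice Models Using Cyclic Monotonicity," *Econometrica*, 86.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*, Springer.

## Appendix A: Proofs

### A.1 Proofs for sections 2 and 3

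In the constructions below we assign errors to all $m+1$ alternatives. Subtracting the error of alternative $0$ returns them to our normalization.

**Proof of proposition 1.** Let $v=xb$. For almost every $x$, the numbers $v_0,\dots,v_m$ are distinct. Fix such an $x$.

($\Rightarrow$) Suppose $j$ is chosen with probability above $1/2$. By (2), the events $\{J(v+V)=j\}$ and $\{J(v-V)=j\}$ both have probability above $1/2$, so they intersect. Adding the two optimality conditions gives $v_j\ge v_l$ for all $l$.

($\Leftarrow$) Partition a circle of length one into half-open arcs whose lengths are the choice probabilities. Draw a uniform point, and let $j$ and $l$ label the arcs containing it and its antipode.

If $j=l$, this arc is longer than $1/2$, so $j$ uniquely maximizes $v$. In that case set all errors to zero. Otherwise give $j$ the error $M$, give $l$ the error $-M$, and give the rest zero, where $M=1+2|v|$.

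In both cases $j$ is chosen, which reproduces the choice probabilities. Replacing the point by its antipode reverses the sign of the errors, so (2) holds. ∎

**Proof of theorem 1.** Again fix $x$ such that $v=xb$ has distinct entries $v_0,\dots,v_m$.

($\Rightarrow$) By (3), a single draw of $V$ gives choices $J^+=J(V+v)$ and $J^-=J(V-v)$ with the observed distributions at $x$ and $-x$. By (1), $v_{J^+}\ge v_{J^-}$. So $J^-\in U$ implies $J^+\in U$ for every upper set $U$, which gives (4).

($\Leftarrow$) Suppose $x_{11}>0$, and order the alternatives by $v$. Condition (4) says that the choice distribution at $x$ stochastically dominates the one at $-x$. Their quantile coupling $(J^+,J^-)$ therefore satisfies $v_{J^+}\ge v_{J^-}$.

Set $B=b$. Give $J^+$ and $J^-$ the intercept zero, and give all other alternatives the intercept $-1-2|v|$. Use this distribution of $A$ at both $x$ and $-x$. Definition 1 then holds, and the choices at the two menus are $J^+$ and $J^-$. ∎

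**Proof of corollary 1.** We first show that
$$
\Delta_U(x)>0\quad\text{if $v=x\beta\ne0$ and $U$ is an upper set of }v. \tag{7}
$$
Define $J^\pm=J(V\pm v)$. Utility ties have probability zero, so almost surely either $J^+=J^-$ or $v_{J^+}>v_{J^-}$. Hence $J^-\in U$ implies $J^+\in U$ almost surely.

Since $v\ne0$, there are $j\in U$ and $l\notin U$ with $v_j>v_l$. With positive probability, $|V_j-V_l|<v_j-v_l$ and all other errors are far below these two. On that event $J^-=l$ and $J^+=j$. This proves (7).

*Part 1.* Let $\Delta(x)=\mathbb E(Y\mid X=x)-\mathbb E(Y\mid X=-x)$. For every $v$,
$$
v'\Delta(x)=\int\Delta_{\{j:\,v_j>y\}}(x)\,dy .
$$
By (7), $(x\beta)'\Delta(x)>0$ whenever $x\beta\ne0$. This excludes $b=0$, which would force $\Delta=0$. By theorem 1 and continuity, any other $b$ in the identified set satisfies $(xb)'\Delta(x)\ge0$ on $\mathcal X$. This excludes negative multiples of $\beta$.

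Suppose $b$ and $\beta$ are linearly independent. Since $\mathcal X$ is open, it contains $x^1$ with $x^1\beta=0$ and $x^1b\ne0$. Choose $w$ with $w'\beta=1$ and $w'b=0$. For small $h>0$, the menu $x=x^1-h(x^1b)w'$ lies in $\mathcal X$ and satisfies $x\beta=-h\,xb\ne0$. Hence $(xb)'\Delta(x)<0$, which excludes $b$. Positive multiples of $\beta$ satisfy (4).

*Part 2.* Suppose a sequence $b_k\to\beta$ lies outside the identified set. Then there are $x_k\in\mathcal X$ and upper sets $U_k$ of $x_kb_k$ with $\Delta_{U_k}(x_k)<0$. Along a subsequence, $U_k=U$ and $x_k\to x$. So $U$ is an upper set of $x\beta\ne0$ and $\Delta_U(x)\le0$. This contradicts (7). ∎

### A.2 Proofs of the upper bounds

Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density on $\mathbb R^m$, and $\varphi_{\sigma^2}$ when $\Sigma=\sigma^2I$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|f\|_1\le C\sum_{|\gamma|\le m}\|\partial^\gamma\widehat f\|_2 . \tag{8}
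$$
For $t\in\Theta$, let $\Pi=I-tt'/|t|^2$ and $\bar X=X\Pi$. Define
$$
M_R(t)=\mathbb E\big[X'Y\,K_R(Xt)\big],\qquad
M(t)=\mathbb E\big[\varphi_{|t|^2}(St)\,\bar X'g(A+\bar XB)\big].
$$
Thus $M(t)$ is $\mathbb E(X'Y\mid Xt=0)$ times the density of $Xt$ at zero. Note that $1\le|t|\le L$.

**Lemma 1.** Suppose A1–A3 hold. There is $\kappa=\kappa(m,L)>0$ such that $(\beta-t)'M(t)\ge\kappa|\beta-t|^2$ for all $t\in\Theta$.

**Proof of lemma 1.** Since $\bar Xt=0$, we have $t'M(t)=0$. Assume $t\ne\beta$, and let $v=\bar X\beta$ and $w=\bar X\varepsilon$. By A1, reversing the signs of $(\varepsilon,S,N)$ preserves the joint distribution. This reversal changes the sign of $v$ and leaves $A$, $w$, and $\varphi_{|t|^2}(St)$ unchanged. Therefore
$$
\beta'M(t)=\tfrac12\,\mathbb E\Big[\varphi_{|t|^2}(St)\,v'\big(g(A+w+v)-g(A+w-v)\big)\Big]. \tag{9}
$$
The integrand is nonnegative by (1).

We have $w=S\varepsilon-St\,(t'\varepsilon)/|t|^2+N\Pi\varepsilon$. So A2 and the Cauchy–Schwarz inequality give $\mathbb E(|St|+|v|+|w|)\le C$. Choose $C_1$ such that $|St|+|v|+|w|\le C_1$ with probability at least $3/4$.

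Given $S$, the coordinate $v_1$ is normal with variance $|\Pi\beta|^2$. Hence $\mathbb P(|v|\le|\Pi\beta|/4)\le1/4$. The event
$$
\mathcal E=\big\{|St|+|v|+|w|\le C_1,\ \ |v|>|\Pi\beta|/4\big\}
$$
therefore has probability at least $1/2$. It is determined by $(B,S,N)$.

Condition on $(B,S,N)$ in $\mathcal E$, and choose $j\ge1$ to maximize $|v_j|$. Consider the event that $|A_j+w_j|<|v_j|$ and $A_l\in[-C_1-2,-C_1-1]$ for all other $l\ge1$. By A1 and A3, it has conditional probability at least $c|v_j|$. On it, the choice switches between $0$ and $j$, and the inner product in (9) equals $|v_j|$. Thus $\beta'M(t)\ge c|\Pi\beta|^2$.

Finally, since $\beta_1=t_1=1$,
$$
|t|^2|\Pi\beta|^2=\sum_{k<l}(\beta_kt_l-\beta_lt_k)^2\ge|\beta-t|^2 . \qquad∎
$$

**Lemma 2.** Suppose A1 and A2 hold. For all $t\in\Theta$ and $R>0$,
$$
|M_R(t)-M(t)|^2\le C\,\mathbb E\,e^{-R^2\rho_t^2/4}
\qquad\text{and}\qquad
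\mathbb E|X'Y\,K_R(Xt)|^2\le CdR^m .
$$

**Proof of lemma 2.** We use two facts.

First, suppose $(W,T)$ is jointly normal in $\mathbb R^m\times\mathbb R^m$, with $\operatorname{var}(T)=\sigma^2I$, $\sigma^2\ge1/2$, and $\mathbb E|W-\mathbb EW|^2\le2m$. Normal regression gives $\mathbb E(|W|\mid T=z)\le|\mathbb EW|+C+C|z-\mathbb ET|/\sigma$. Hence
$$
\sup_z f_T(z)\,\mathbb E\big(|W|\mid T=z\big)\le C(1+|\mathbb EW|). \tag{10}
$$

Second,
$$
\|K_R*\varphi_{\sigma^2}-\varphi_{\sigma^2}\|_1\le Ce^{-R^2\sigma^2/4}. \tag{11}
$$
By scaling, it suffices to take $\sigma=1$. For $R\le1$, the left side is at most $\|K\|_1+1$. For $R>1$, apply (8) to the Fourier transform $(\chi(\xi/R)-1)e^{-|\xi|^2/2}$, which vanishes on $\{|\xi|\le R\}$.

*Bias.* Fix a unit vector $u$ and condition on $(A,B,S)$. Then $Xt$ is independent of $\bar X$. Let $X_z=\bar X+zt'/|t|^2$ and
$$
F(z)=\varphi_{|t|^2}(z-St)\ \mathbb E\big[(X_zu)'g(A+X_zB)\mid A,B,S\big].
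$$
We have $u'M_R(t)=\mathbb E\int K_RF$ and $u'M(t)=\mathbb EF(0)$. We claim that
$$
\Big|\int K_RF-F(0)\Big|\le C(1+|Su|)\,e^{-R^2\rho_t^2/8}. \tag{12}
$$
By (10), $\|F\|_\infty\le C(1+|Su|)$. This proves (12) when $\rho_t=0$.

Suppose $\rho_t>0$. Then either $B=0$ or $\bar XB$ is nondegenerate normal. Since $g$ is continuous almost everywhere, $F$ is continuous in both cases.

Let $\rho_t\nu$ be the component of $t$ orthogonal to $B$, where $|\nu|=1$. Let $Z=N\nu$ and $X^\circ=X-Z\nu'$. Then $Z$ is standard normal and independent of $X^\circ$, and
$$
Y=g(A+X^\circ B),\qquad Xt=X^\circ t+\rho_tZ,\qquad Xu=X^\circ u+(\nu'u)Z .
$$
Write $Z=(Z_1+Z_2)/\sqrt2$, where $Z_1$ and $Z_2$ are standard normal, independent of each other and of $X^\circ$. Set
$$
T=X^\circ t+\rho_tZ_1/\sqrt2,\qquad W=X^\circ u+\sqrt2\,(\nu'u)Z_1 .
$$
Since $Z_1$ and $Z_2$ are exchangeable, every bounded function $h$ satisfies
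$$
\int hF=\mathbb E\big[(Xu)'Y\,h(Xt)\mid A,B,S\big]=\mathbb E\big[W'Y\,h(T+\rho_tZ_2/\sqrt2)\mid A,B,S\big].
$$
Here $Z_2$ is independent of $(W,Y,T)$. Hence $F=\widetilde F*\varphi_{\rho_t^2/2}$, where $\widetilde F(z)=f_T(z)\,\mathbb E(W'Y\mid T=z)$ is computed given $(A,B,S)$. The equality holds everywhere because both sides are continuous.

Each coordinate of $T$ has variance $|t|^2-\rho_t^2/2\ge1/2$. So (10) gives $\|\widetilde F\|_\infty\le C(1+|Su|)$, and (11) gives (12). Now take expectations, apply the Cauchy–Schwarz inequality and A2, and maximize over $u$.

*Second moment.* Given $S$ and $Xt=z$, we have $X=S+N\Pi+(z-St)t'/|t|^2$. Therefore
$$
\varphi_{|t|^2}(z-St)\,\mathbb E\big(|X|^2\mid S,\,Xt=z\big)\le C(|S|^2+d).
$$
The bound follows from $|X'Y|\le|X|$, $\ \mathbb E|S|^2\le Ld$, and $\int K_R^2=R^m\int K^2$. ∎

**Proof of theorem 2.** Let $q=\sup_{t\in\Theta}|M_R(t)-M(t)|$. By lemma 1,
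$$
2(\beta-t)'M_R(t)\ge2\kappa|\beta-t|^2-2q|\beta-t|\ge\kappa|\beta-t|^2-q^2/\kappa .
$$
Let $r_i=\mathbb E|\widehat\beta_i-\beta|^2$. Projection onto the convex set $\Theta$ does not increase the distance to $\beta$, and $(Y_i,X_i)$ is independent of $\widehat\beta_{i-1}$. Hence lemma 2 gives
$$
r_i\le\frac{i-1}{i+1}\,r_{i-1}+\frac{2q^2}{\kappa^2(i+1)}+\frac{CdR^m}{(i+1)^2}.
$$
Multiplying by $i(i+1)$ and summing over $i$ yields $r_n\le q^2/\kappa^2+CdR^m/n$. Lemma 2 also bounds $q^2$. ∎

**Proof of theorem 3 (upper bound).** By A4 and the choice of $R$,
$$
\mathbb Ee^{-R^2\rho_t^2/4}\le d/n+e^{-R^2/(4L^2)}=2d/n.
$$
Apply theorem 2. The middle inequality holds because $\mathcal P^{\rm ra}\subset\mathcal P$. ∎

### A.3 Proof of the lower bound

In this subsection we set
$$
R^2=\tfrac1{20}\log(n/d),\qquad \delta^2=c_0R^m d/n,\qquad \eta=\delta^{2/3},\qquad\tau=\delta^{1/3}.
$$
We choose $c_0\in(0,1]$ at the end, and the constants in parts 1–4 do not depend on it. The assumed range of $d$ gives $d\ge R^{m+6}$. By increasing the constant in the condition $d\le n/C$, we may assume that $R$ and $d$ are large, that $\tau e^{3R^2}$ is small, and that $\eta\le R^{-m}$.

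Let $\lambda_r=1+r/3$ for $r=\pm1$, so that $\lambda_+=2\lambda_-$. Let $f_0$ be the probability density on $\mathbb R^m$ proportional to $(1+|a|^2)^{-m-1}$. Define
$$
\Lambda_\Sigma=g*f_0*\varphi_\Sigma,\qquad D(z)=\tfrac12\sum_r\lambda_r\nabla\Lambda_I(\lambda_rz).
$$
Every derivative of $\Lambda_\Sigma$ is bounded, uniformly in $\Sigma$.

Let $\omega(v)=\max\{0,v_1,\dots,v_m\}$, so that $g=\nabla\omega$ almost everywhere. Then $D$ is the Hessian of $\frac12\sum_r\lambda_r^{-1}(\omega*f_0*\varphi_I)(\lambda_rz)$. Let $Q$ be this function minus its second order Taylor polynomial at zero.

**Part 1. An exact cancellation away from the origin.** Define $\Phi=\Phi_1+\Phi_2$, where
$$
\Phi_1(z)=-2\lambda_+^2\sum_{i\ge0}4^i\,Q(2^{-i}z/\lambda_+),\qquad \Phi_2(z)=-z'D(0)z\,\log_2|z| .
$$
The function $Q$ vanishes to second order at zero, and its derivatives of each order three and higher are bounded. So the series converges locally uniformly with all its derivatives, and $\Phi_1$ has these same two properties.

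The series for $\nabla^2\Phi_1$ telescopes:
$$
\tfrac12\big[\nabla^2\Phi_1(\lambda_+z)-\nabla^2\Phi_1(\lambda_-z)\big]=D(0)-D(z).
$$
Also, for $\lambda>0$ and $z\ne0$,
$$
\nabla^2\Phi_2(\lambda z)=\nabla^2\Phi_2(z)-2D(0)\log_2\lambda. \tag{13}
$$
Therefore
$$
D(z)+\tfrac12\sum_r r\,\nabla^2\Phi(\lambda_rz)=0\qquad\text{for all }z\ne0. \tag{14}
$$
The Hessian of $\Phi$ has at most a logarithmic singularity at zero. For $|z|\ge1$ and $|\gamma|\le2$, we have $|\partial^\gamma\Phi(z)|\le C|z|^{3-|\gamma|}$.

**Part 2. Removing high frequencies.** Let $\Phi^c(z)=\chi(z/R)\Phi(z)$ and $\Phi^*=K_R*\Phi^c$. We bound $\nabla^2\Phi^*-\nabla^2\Phi$ in three pieces.

First, the moments of $K$ vanish, so Taylor's theorem gives $|K_R*\nabla^2\Phi_1-\nabla^2\Phi_1|\le CR^{-m}$.

Second, let $\Upsilon=K*\nabla^2\Phi_2-\nabla^2\Phi_2$. By (13), $(K_R*\nabla^2\Phi_2-\nabla^2\Phi_2)(z)=\Upsilon(Rz)$. The function $\Upsilon$ is locally square integrable. For $|z|\ge2$, expand $\nabla^2\Phi_2(z-y)$ in $y$ to order $m-1$ on $\{|y|\le|z|/2\}$. The remainder is at most $C|y|^m|z|^{-m}$. The vanishing moments and rapid decay of $K$ then give $|\Upsilon(z)|\le C|z|^{-m}$. Hence $\Upsilon\in L^2(\mathbb R^m)$.

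Third, $|\nabla^2(\Phi-\Phi^c)(z)|\le C|z|\,\mathbf 1\{|z|\ge R\}\le CR^{-m}|z|^{m+1}$.

Convolving the third piece with $K_R$ and adding the first two gives
$$
|\nabla^2\Phi^*(z)-\nabla^2\Phi(z)|\le|\Upsilon(Rz)|+CR^{-m}(1+|z|)^{m+1}. \tag{15}
$$
We also have $|\nabla^2\Phi^c(z)|\le CR+C\max\{0,-\log|Rz|\}$. Convolving with $|K_R|$ gives
$$
\|\nabla^2\Phi^*\|_\infty\le CR. \tag{16}
$$

Define the real Schwartz function $\Psi$ by
$$
\widehat\Psi(\xi)=\widehat{\Phi^c}(\xi)\,\chi(\xi/R)\,e^{|\xi|^2/2},
$$
so that $\Psi*\varphi_I=\Phi^*$. The function $\Phi^c$ is supported in the ball of radius $2R$ and is bounded by $CR^3$. So each derivative of $\widehat\Psi$ is bounded by $e^{2R^2}$ times a polynomial in $R$, and it vanishes outside that ball. Fourier inversion gives
$$
|\partial^\gamma\Psi(a)|\le Ce^{3R^2}f_0(a)\qquad\text{for }|\gamma|\le m+3. \tag{17}
$$

**Part 3. A family of models.** Let
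$$
\mathcal D=(-1)^{m+1}\partial_1\cdots\partial_m(\partial_1+\dots+\partial_m).
$$
Almost everywhere, $\sum_j\partial_j\omega=1-\prod_j\mathbf 1\{v_j\le0\}$. So the distribution $\mathcal D\omega$ is the unit point mass at zero, and $g*\mathcal D\Psi=\nabla\Psi$.

For $s=\pm1$, define
$$
f_s=f_0+s\tau\,\mathcal D\Psi .
$$
Since $\tau e^{3R^2}$ is small, (17) shows that $f_s$ is a probability density with $f_s\ge f_0/2$ and $\|\nabla^2f_s\|_1\le C$.

Split the coordinates $2,\dots,d$ into two blocks of sizes $k=\lfloor(d-1)/2\rfloor$ and $k'=d-1-k$. For a unit vector $u$ supported on the first block, let $\beta^u=(1,0,\dots,0)'+\delta u$.

Draw uniform signs $r$ and $s$, and a vector $\zeta$ that is $\mathcal N(0,I/k')$ on the second block and zero elsewhere, all independently. Set
$$
B=\lambda_r\beta^u+rs\,\eta u+\zeta .
$$
Given $(r,s,\zeta)$, let $-A$ have density $f_s$. Let $X=N$ be independent of all of these.

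This model belongs to $\mathcal P^{\rm ra}$ when $L\ge L_0(m)$:

- We have $\varepsilon=r(\beta^u/3+s\eta u)+\zeta$. Reversing $(r,\zeta)$ reverses $\varepsilon$ and does not affect $A$, so A1 holds.
- A2 holds because $S=0$ and $\mathbb E|\varepsilon|^2\le4$.
- A3 holds because $f_s\ge f_0/2$.
- We have $\mathbb P(|B|>4)\le\mathbb P(|\zeta|>2)\le e^{-cd}$. By Anderson's inequality, $B$ lies in any ball of radius $1/3$ with probability at most $\mathbb P(|\zeta|\le1/3)\le e^{-cd}$. Since $d\ge(\log n)^3$, A4 follows from (5).

**Part 4. The models are hard to distinguish.** Let $G$ be the first column of $X$ and let $H=Xu$. Let $\Sigma=\operatorname{var}(X\zeta\mid X)$. These three are independent, and $G$ and $H$ are standard normal. Each entry of $\Sigma-I$ is an average of $k'$ i.i.d. centered subexponential variables. Hence
$$
\mathbb E\exp\big(c\sqrt d\,|\Sigma-I|\big)\le C. \tag{18}
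$$

In model $u$, the vector of choice probabilities is
$$
p^u(X)=\frac14\sum_{r,s}\big(\Lambda_\Sigma+s\tau\,\nabla\Psi*\varphi_\Sigma\big)\big(\lambda_rG+(\lambda_r\delta+rs\eta)H\big).
$$
The function being evaluated is $g*f_s*\varphi_\Sigma$, whose second derivatives are bounded by $C$. Let $p^0(X)=\frac12\sum_r\Lambda_\Sigma(\lambda_rG)$, which does not depend on $u$. Expanding around $\lambda_rG$, summing over $s$, and using $\eta\tau=\delta$ gives
$$
\big|p^u(X)-p^0(X)-\delta\,E_\Sigma(G)H\big|\le C\eta^2|H|^2, \tag{19}
$$
where
$$
E_\Sigma(z)=\tfrac12\sum_r\big(\lambda_r\nabla\Lambda_\Sigma+r\,\nabla^2\Psi*\varphi_\Sigma\big)(\lambda_rz).
$$

Let $\Omega=(1+|G|)^{2m+2}(1+|\Sigma|)^{m+1}$. Each of the $m+1$ choice probabilities under $p^0$ is at least $c/\Omega$. To see this, note that each set $\{v:J(v)=j\}$ contains a fixed unit ball, and that $|X\zeta|^2\le2\operatorname{tr}\Sigma$ with conditional probability at least $1/2$. The bound then follows from the formula for $f_0$.

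Since $\Psi*\varphi_I=\Phi^*$, equation (14) gives
$$
E_I(z)=\tfrac12\sum_r r\,(\nabla^2\Phi^*-\nabla^2\Phi)(\lambda_rz).
$$
A normal density times a polynomial is bounded, and $\int|\Upsilon(Rz)|^2dz\le CR^{-m}$. So (15) implies
$$
\mathbb E\big[\Omega\,|E_I(G)|^2\big]\le CR^{-m}. \tag{20}
$$

Next we compare $E_\Sigma$ with $E_I$. Interpolating the covariance and using the bounded third derivatives of $g*f_0$ gives $\|\nabla\Lambda_\Sigma-\nabla\Lambda_I\|_\infty\le C|\Sigma-I|$. Moreover,
$$
\nabla^2\Psi*(\varphi_\Sigma-\varphi_I)=\nabla^2\Phi^**\ell,\qquad\text{where}\quad
\widehat\ell(\xi)=\chi\big(\xi/(2R)\big)\big(e^{\xi'(I-\Sigma)\xi/2}-1\big).
$$
Rescaling $\xi$ by $R$ and applying (8) gives $\|\ell\|_1\le CR^2|\Sigma-I|\,e^{CR^2|\Sigma-I|}$. Since $R^2/\sqrt d$ is small, (16) and (18) yield
$$
\mathbb E\big[\Omega\,|E_\Sigma(G)-E_I(G)|^2\big]\le CR^6/d\le CR^{-m}. \tag{21}
$$

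Let $P^u$ and $P^0$ be the distributions of $(Y,X)$ under $p^u$ and $p^0$. They have the same distribution of $X$, and the Kullback–Leibler divergence is at most the $\chi^2$ divergence. By (19)–(21) and $\eta^4=\delta^2\eta\le\delta^2R^{-m}$,
$$
\operatorname{KL}(P^u,P^0)\le C\,\mathbb E\big[\Omega\,|p^u(X)-p^0(X)|^2\big]\le C\delta^2R^{-m}=Cc_0\,d/n .
$$

**Part 5. Fano's inequality.** By the Varshamov–Gilbert bound (Tsybakov 2009, lemma 2.9), there are at least $2^{k/8}$ unit vectors on the first block with pairwise distances at least $1/\sqrt2$. Draw $u$ uniformly from them. The mutual information between $u$ and the sample is at most $n\max_u\operatorname{KL}(P^u,P^0)\le Cc_0d$.

By Fano's inequality, any rule for recovering $u$ errs with probability at least
$$
1-\frac{Cc_0d+\log2}{(k/8)\log2}.
$$
This exceeds $1/2$ when $c_0$ is small and $d$ is large. The vectors $\beta^u$ are at least $\delta/\sqrt2$ apart, so an estimate less than $\delta/(2\sqrt2)$ from the truth recovers $u$. Hence every estimator $\widetilde\beta$ satisfies
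$$
\max_u\ \mathbb E|\widetilde\beta-\beta^u|^2\ \ge\ \frac{\delta^2}{16}\ =\ c\,\frac dn\log^{m/2}\frac nd . \qquad∎
$$
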